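# A sharp threshold for rank monotonicity of global solutions of $S_2$–$S_p$ minimization over the positive semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract** In semidefinite least squares with a Schatten $p$-quasi norm penalty ($0<p<1$), the regularization parameter is used to control the rank. For the identity operator, the $p$-thresholding formula of Chen, Xiu and Peng shows that increasing the parameter never increases the rank of a global solution. We determine how far this extends. For fixed $p$ and large matrix order $n$, it holds for all data up to the condition number
$$1+\frac{\sqrt3\,(2-p)}{p\,n}+O(n^{-2})$$
of $\mathcal A^*\mathcal A$, and no further. Moreover, among operators with condition number at most $1+a/n$, with $a$ fixed and $n$ large, the worst-case number of changes of the lowest optimal rank is $n$ if $a<\sqrt3(2-p)/p$, and is $2^{\Theta(n^2)}$ if $a>\sqrt3(2-p)/p$.

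**Keywords** $S_2$–$S_p$ minimization · Global solution · Regularization path · Rank monotonicity · Condition number

## 1 Introduction

Fix $0<p<1$. We study the family of problems
$$\min_{X\in\mathbb S^n_+}\ f_\nu(X):=\|\mathcal A(X)-B\|_F^2+\nu\|X\|_{S_p}^p,\qquad \nu>0,\tag{1.1}$$
where $\mathcal A:\mathbb S^n\to\mathbb R^{m_1\times m_2}$ is linear and $\|X\|_{S_p}^p=\operatorname{tr}X^p$. Let $\mathrm{Sol}(\nu)$ be the set of global solutions, which is nonempty and compact, and let $r(\nu)$ be the lowest rank in it. For injective $\mathcal A$, put
$$\kappa(\mathcal A):=\lambda_{\max}(\mathcal A^*\mathcal A)/\lambda_{\min}(\mathcal A^*\mathcal A).$$
The vector counterpart of (1.1) is
$$\min_{x\in\mathbb R^n_+}\ \|Ax-b\|_2^2+\nu\|x\|_p^p.\tag{1.2}$$

Chen, Xiu and Peng [3] proved that global solutions of (1.1) are fixed points of a $p$-thresholding operator, and bounded their positive eigenvalues from below. They proposed these results as a guide for choosing $\nu$ to reach a desired rank. When $\mathcal A$ is the identity, $r(\nu)$ counts the eigenvalues of $B\in\mathbb S^n$ above a threshold that increases with $\nu$ [3, Remark 3.1]. In that case the rank can only go down as $\nu$ grows, and it changes at most $n$ times. We ask how far $\mathcal A$ may be from an isometry before this fails.

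Lower bounds on nonzero entries and singular values also appear in [2,9], and conditions on $\nu$ that force sparsity appear in [1]. These results concern one value of $\nu$ at a time. Yukawa and Amari [13] showed that the global solution path of $l_2$–$l_p$ minimization is discontinuous. For convex problems, Gärtner, Jaggi and Maria [6] constructed exponentially long support vector machine paths, and Mairal and Yu [10] proved that the Lasso path has $(3^n+1)/2$ segments in the worst case. Hauenstein et al. [7] proved that a parametric semidefinite program has finitely many transition points. We know of no earlier result that identifies the conditioning at which the rank in (1.1), or the sparsity in (1.2), stops being monotone.

In this paper we show that the answer is governed by the constant
$$\gamma:=\frac{\sqrt3\,(2-p)}{p}.$$
For large $n$, the rank is monotone whenever $\kappa(\mathcal A)\le1+\gamma/n-K/n^2$, where $K$ depends only on $p$ (Theorem 3.3). On the other hand, condition number $1+\gamma/n+O(q/n^2)$ permits $2^{q^2-1}$ alternations of the rank, for every $q$ up to a constant multiple of $n$ (Theorem 3.4). No instance has more than $2^{O(n^2)}$ changes (Theorem 3.5).

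The positive result is derived from the fixed point condition of [3] and comparisons of objective values. The examples show that no stronger optimality condition can improve it beyond the $O(n^{-2})$ term. One step of the construction uses Strassen's device [11] for extracting many approximate scalar products from one matrix product. The upper bound on the number of changes uses Khovanskii's theorem [5,8].

Section 2 collects the lemmas, including the two building blocks of the examples. Section 3 proves the main results, and Section 4 concludes.

## 2 Some lemmas

We write $T(X):=\operatorname{tr}X^p$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the induced norm for operators. Define
$$\varphi_\nu(t):=\max_{x\ge0}\,(2tx-x^2-\nu x^p),\tag{2.1}$$
and put
$$\nu_*:=\frac1{1-p},\qquad t_*:=\frac{2-p}{2(1-p)},\qquad c:=\frac p{2-p}=\frac{\sqrt3}{\gamma},\qquad \varphi:=\varphi_{\nu_*}.$$

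We recall the following from [3, Lemma 2.2 and Proposition 2.4]. For $\nu=\nu_*$, the maximizer in (2.1) is $0$ if $t<t_*$, is $0$ or $1$ if $t=t_*$, and is a number $h(t)>1$ if $t>t_*$. Here $h$ is the increasing inverse branch of $x\mapsto x+\frac12\nu_*px^{p-1}$. It is analytic in a neighborhood of $[t_*,\infty)$, with $h(t_*)=1$. For $t\ge t_*$,
$$h'(t)=\frac{2}{2-p\,h(t)^{p-2}}\in[1,2],\qquad \varphi(t)=2\int_{t_*}^th(s)\,ds.\tag{2.2}$$
In particular $(h^p)'(t_*)=2c$.

Rescaling $x$ gives $\varphi_\nu(t)=a^2\varphi(t/a)$ with $a=(\nu/\nu_*)^{1/(2-p)}$. Thus $\varphi_\nu(t)$ is analytic in $(\nu,t)$ near each point $(\nu_*,t)$ with $t\ne t_*$. There $\partial_\nu\varphi_\nu=-x^p$, where $x$ is the maximizer.

The first lemma restates the results of [3] that we need, keeping track of ties.

**Lemma 2.1**

(i) *For $Z\in\mathbb S^n$,*
$$\min_{X\succeq0}\{\|X\|^2-2\langle Z,X\rangle+\nu T(X)\}=-\operatorname{tr}\varphi_\nu(Z).\tag{2.3}$$
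*A matrix $X$ is a minimizer if and only if $X$ and $Z$ have a common orthonormal eigenbasis in which each eigenvalue of $X$ is a maximizer in (2.1) at the corresponding eigenvalue of $Z$.*

(ii) *Let $\mathcal A\ne0$, $\mu=\|\mathcal A\|^{-2}$ and $X\in\mathrm{Sol}(\nu)$. Then $X$ is a minimizer in (2.3) with $Z=X+\mu\mathcal A^*(B-\mathcal A(X))$ and with $\nu\mu$ in place of $\nu$. Its positive eigenvalues are at least $(\nu\mu(1-p))^{1/(2-p)}$.*

*Proof* Part (i) is [3, Theorem 3.4]. The description of all minimizers follows from the inequality $\langle Z,X\rangle\le\sum_i\lambda_i(Z)\lambda_i(X)$, in which equality requires a common eigenbasis [12]. Part (ii) follows from [3, Lemmas 3.6, 3.7 and Theorem 3.8]. □

The next estimates are standard.

**Lemma 2.2** *Let $Z,Z'\in\mathbb S^n$. If $g:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, then $\|g(Z')-g(Z)\|\le\ell\|Z'-Z\|$. If $\chi'=g$, then*
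$$\Big|\operatorname{tr}\chi(Z')-\operatorname{tr}\chi(Z)-\tfrac12\langle g(Z)+g(Z'),Z'-Z\rangle\Big|\le\ell\|Z'-Z\|^2.$$

*Proof* Let $(z_i,q_i)$ and $(z'_j,q'_j)$ be orthonormal systems of eigenpairs. The weights $(q_i^Tq'_j)^2$ form a doubly stochastic matrix. Sum the scalar inequalities at $(z_i,z'_j)$ with these weights, squaring first in the case of the first assertion. □

Any increase of the rank can be traced to a single value of the parameter.

**Lemma 2.3** *Let $\nu<\nu'$, $X\in\mathrm{Sol}(\nu)$, $Y\in\mathrm{Sol}(\nu')$ and $\operatorname{rank}Y>\operatorname{rank}X$. Then there are $\alpha\in[\nu,\nu']$ and $X',Y'\in\mathrm{Sol}(\alpha)$ with $\operatorname{rank}Y'>\operatorname{rank}X'$ and $T(Y')\le T(X')$.*

*Proof* The set $\Sigma=\{(\alpha,Z):\alpha\in[\nu,\nu'],\ Z\in\mathrm{Sol}(\alpha)\}$ is compact. The rank is continuous on $\Sigma$ by Lemma 2.1(ii).

Suppose that $(\alpha,Z),(\alpha',Z')\in\Sigma$ and $\alpha<\alpha'$. Adding the two optimality inequalities gives $T(Z)\ge T(Z')$. Hence the function $s(\alpha,Z):=\alpha-T(Z)$ satisfies $s(\alpha,Z)<s(\alpha',Z')$.

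Consider the pairs $(\alpha,X'),(\alpha',Y')\in\Sigma$ such that
$$\operatorname{rank}X'\le\operatorname{rank}X<\operatorname{rank}Y',\qquad s(\alpha,X')\le s(\alpha',Y').$$
They form a nonempty compact set. Choose one that minimizes $s(\alpha',Y')-s(\alpha,X')$. Necessarily $\alpha\le\alpha'$. If $\alpha<\alpha'$, a point of $\Sigma$ with an intermediate parameter could replace one member of the pair and reduce the difference. So $\alpha=\alpha'$, and then $T(Y')\le T(X')$. □

The following lemma allows us to build examples block by block.

**Lemma 2.4** *Let $\mathcal D\subset\mathbb S^n$ be the space of block diagonal matrices for a fixed partition. Let $\Theta$ be a quadratic polynomial on $\mathcal D$ whose quadratic form has eigenvalues in $[a,b]$, where $a>0$. For every $b'>b$ there are $\mathcal A,B$ with $\kappa(\mathcal A)\le b'/a$ such that, for all $\nu>0$, $\mathrm{Sol}(\nu)$ is the set of minimizers of $\Theta+\nu T$ on $\mathcal D\cap\mathbb S^n_+$.*

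*Proof* Let $\Pi$ be the orthogonal projection onto $\mathcal D$, and put $\ell_\alpha(X)=\Theta(\Pi X)+\alpha\|X-\Pi X\|^2$. Let $X$ minimize $\ell_b+\nu T$ on $\mathbb S^n_+$. For all $Y$,
$$\ell_b(Y)\le\ell_b(X)+\langle\nabla\ell_b(X),Y-X\rangle+b\|Y-X\|^2=b\|Y-Z\|^2+\text{const},$$
with equality at $Y=X$. Here $Z=X-\nabla\ell_b(X)/(2b)$ belongs to $\mathcal D$. By Lemma 2.1(i), the right side plus $\nu T(Y)$ has a minimizer over $\mathbb S^n_+$ that lies in $\mathcal D$. This matrix also minimizes $\ell_b+\nu T$.

Now $\ell_{b'}\ge\ell_b$, with equality exactly on $\mathcal D$. Therefore every minimizer of $\ell_{b'}+\nu T$ lies in $\mathcal D$. Completing the square writes $\ell_{b'}$ as $\|\mathcal A(\cdot)-B\|^2$ plus a constant, with $\kappa(\mathcal A)\le b'/a$. □

Our first building block has two global solutions with different ranks but the same value of $T$. For positive integers $k,\Delta$ and for $\eta>0$, put $w_1=1+\sqrt3$, $w_2=1-\sqrt3$ and
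$$W=\mathrm{Diag}(w_1I_k,\ w_2I_{k+\Delta},\ 2I_k),\qquad C=t_*I+\mathrm{Diag}(0_k,\ 0_{k+\Delta},\ 6\eta I_k).$$
On $\mathbb S_+^{3k+\Delta}$ define
$$\Psi_{\beta,\nu}(X):=\|X\|^2-2\langle C,X\rangle-\frac\eta k\big(\langle W,X\rangle-k\beta\big)^2+\nu T(X).\tag{2.4}$$
The quadratic form in (2.4) has eigenvalues $1$ and $1-\varepsilon_1$, where $\varepsilon_1:=\eta\|W\|^2/k$.

**Lemma 2.5** *There is $\delta_0=\delta_0(p)>0$ such that, whenever $\delta:=\Delta/k\le\delta_0$, one can choose $\eta>0$ and $\beta_0$ with the following properties.*

(i) *$\varepsilon_1=\gamma\delta/3+O(\delta^2)$, with a constant depending only on $p$.*

(ii) *For $(b,w)$ near $(0,0)$, the minimum of $\Psi_{\beta_0+b,\nu_*+w}$ equals $\min\{m_+,m_-\}$, where*
$$m_\pm=m_0+T_0w+e_\pm b+O(b^2+w^2)\tag{2.5}$$
*for constants $m_0,T_0$ and $e_-<0<e_+$. The minimizer has rank $2k$ if $m_+<m_-$, and rank $2k+\Delta$ if $m_-<m_+$. The neighborhood and the constants here may depend on $k$ and $\Delta$.*

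*Proof* Since $-\eta a^2/k=\min_y(k\eta y^2-2\eta ya)$, Lemma 2.1(i) gives
$$\min_X\Psi_{\beta,\nu}(X)=\min_{y\in\mathbb R}\big\{k\eta(y^2+2\beta y)-\operatorname{tr}\varphi_\nu(C+\eta yW)\big\}.\tag{2.6}$$
The optimal $X$ are the minimizers in (2.3) for $Z=C+\eta yW$ with $y$ optimal. For $\nu=\nu_*$, the expression in braces is $k\eta G(y)$, where
$$G(y)=y^2+2\beta y-\frac{\varphi(t_*+\eta w_1y)+(1+\delta)\varphi(t_*+\eta w_2y)+\varphi(t_*+\eta(6+2y))}{\eta}.$$

Treat $\delta$ as a real parameter. By (2.2), $2s_+\le\varphi(t_*+s)\le2s_++2s_+^2$, where $s_+=\max\{s,0\}$. Hence, as $(\eta,\beta,\delta)\to(0^+,3,0)$, the ratio $(G-G_0)/(1+y^2)$ tends to zero uniformly on $\mathbb R$, where
$$G_0(y)=\begin{cases}y^2-2\sqrt3\,|y|-12,&y\ge-3,\\ y^2+(4+2\sqrt3)y,&y\le-3.\end{cases}$$
The second expression is at least $-(2+\sqrt3)^2>-14$. So $G_0$ has minimum $-15$, attained exactly at $\pm\sqrt3$. For parameters near the limit, every global minimizer of $G$ therefore lies in one of the intervals $I_\pm=\{y:|y\mp\sqrt3|\le1/2\}$.

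On each interval, $w_1y$, $w_2y$ and $6+2y$ have fixed nonzero signs. For $s>0$,
$$\eta^{-1}\varphi(t_*+\eta s)=2\int_0^sh(t_*+\eta z)\,dz.$$
Thus $G$ extends analytically across $\eta=0$ on $I_\pm$, and $G''=2$ at $\eta=0$. It has a unique minimizer $y_\pm$ in $I_\pm$, which is nondegenerate. Both $y_\pm$ and $G_\pm:=G(y_\pm)$ are analytic in $(\eta,\beta,\delta)$ near $(0,3,0)$. At $\eta=\delta=0$ we have $G_\pm=-(\beta-3\mp\sqrt3)^2-12$, so there
$$G_+-G_-=4\sqrt3\,(\beta-3).\tag{2.7}$$

For $\eta>0$, the diagonal matrices $X_+$ and $X_-$ that correspond to $y_+$ and $y_-$ have ranks $2k$ and $2k+\Delta$. The quantity $H:=(T(X_-)-T(X_+))/k$ equals
$$(1+\delta)h^p(t_*+\eta w_2y_-)+h^p(t_*+\eta(6+2y_-))-h^p(t_*+\eta w_1y_+)-h^p(t_*+\eta(6+2y_+)).$$
It is analytic near $(0,3,0)$ and equals $\delta$ when $\eta=0$. At $(0,3,0)$,
$$\partial_\eta H=-2c\sqrt3\,(w_1+w_2+4)=-36/\gamma.\tag{2.8}$$

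By (2.7), (2.8) and the implicit function theorem, the equations $G_+=G_-$ and $H=0$ have a solution
$$\eta=\gamma\delta/36+O(\delta^2),\qquad \beta_0=3+O(\delta).$$
This $\eta$ is positive for small $\delta>0$. Since $\varepsilon_1=\eta(12+\delta w_2^2)$, part (i) follows. We take $\delta_0$ small enough that $\varepsilon_1<1$.

Now fix $\eta$ and let $(\beta,\nu)$ vary near $(\beta_0,\nu_*)$. The function of $y$ in (2.6) is uniformly coercive, because $\varphi_\nu(t)\le t^2$ and $\varepsilon_1<1$. Its global minimizers therefore stay near $y_+$ or $y_-$. The two nondegenerate local minima continue analytically, with values $m_\pm$, and the ranks of the corresponding matrices do not change. At $(\beta_0,\nu_*)$ we have $m_+=m_-$, $\partial_\beta m_\pm=2k\eta y_\pm$ and $\partial_\nu m_\pm=T(X_\pm)$. Since $H=0$, this proves (ii). □

The second building block is a set of projections on which a linear functional changes sign many times. The powers of $\zeta$ in its proof come from Strassen's degeneration of matrix multiplication [11].

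**Lemma 2.6** *Let $q\ge1$ be an integer, $J=2^{q^2-1}$ and $s_j=\cos(j\pi/J)$ for $0\le j\le J$. There are an affine subspace $\mathcal W\subset\mathbb S^{7q}$ and linear functionals $u,v$ on $\mathbb S^{7q}$ such that the compact set $\Gamma=\{P\in\mathcal W:P^2=P\}$ has the following properties.*

(i) *Every $P\in\Gamma$ has rank $2q$.*

(ii) *For each $j$, the set $\{P\in\Gamma:u(P)=s_j\}$ is nonempty, and $(-1)^jv>0$ on it.*

*Proof* Let $\xi\in\mathbb R^{q\times q}$, with entries outside the index range read as zero. For $\zeta>0$ define $F,G\in\mathbb R^{q\times2q}$, linear in $\xi$, by
$$F_{im}=\zeta^{m^2-2im}\,\xi_{i,m-i},\qquad G_{lm}=\zeta^{-2lm}\,\xi_{m-l,l}.$$
Then
$$g_{il}(\xi,\zeta):=\zeta^{(i+l)^2}(FG^T)_{il}=\sum_{m=1}^{2q}\zeta^{(m-i-l)^2}\xi_{i,m-i}\,\xi_{m-l,l}$$
is a polynomial in $(\xi,\zeta)$, and $g_{il}(\xi,0)=\xi_{il}^2$.

Number the pairs $(i,l)$ by $a=1,\dots,N$, where $N=q^2$. Consider the system
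$$\xi_1=s_j,\qquad \xi_{a+1}=2g_a(\xi,\zeta)-1\quad(1\le a<N).\tag{2.9}$$
At $\zeta=0$ its only solution is $\xi_a=\cos(2^{a-1}j\pi/J)$, for which $\xi_N=(-1)^j$. The Jacobian in $\xi$ is then triangular with unit diagonal. By the implicit function theorem and compactness, we can fix $\zeta>0$ so small that, for every $j$:

- (2.9) has a solution in $[-2,2]^N$;
- every solution in $[-4q,4q]^N$ satisfies $(-1)^j\xi_N>0$.

Choose $\theta>0$ so that $\theta F$ and $\theta G$ have spectral norm at most $1/2$ for all $\xi\in[-2,2]^N$. Let $\mathcal W$ consist of the matrices
$$P=\frac12\begin{pmatrix}I_{2q}&V^T\\V&M\end{pmatrix},\qquad V=\begin{pmatrix}\theta F\\ \theta G\\ (4q)^{-1}(\xi\ \ 0)\\ R\end{pmatrix}\in\mathbb R^{5q\times2q},$$
where $\xi\in\mathbb R^{q\times q}$, $R\in\mathbb R^{2q\times2q}$ and $M\in\mathbb S^{5q}$ satisfy the affine equations
$$\operatorname{tr}M=2q,\qquad \xi_{a+1}=2\theta^{-2}\zeta^{(i+l)^2}M_{i,q+l}-1\quad(1\le a<N).$$
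Here $(i,l)$ is the pair numbered $a$. Put $u=\xi_1$ and $v=\xi_N$. Each is $8q$ times an entry of $P$, which defines it on all of $\mathbb S^{7q}$.

If $P\in\Gamma$, then $\operatorname{rank}P=\operatorname{tr}P=2q$. The Schur complement therefore vanishes, that is, $M=VV^T$. So $\xi$ satisfies the recurrences in (2.9). The upper left block of $P^2=P$ gives $V^TV=I$, and hence $|\xi_a|\le4q$. This proves (i) and the sign assertion in (ii).

Conversely, take a solution of (2.9) in $[-2,2]^N$. Each of the first three blocks of $V$ has spectral norm at most $1/2$, so some $R$ gives $V^TV=I$. With $M=VV^T$ we obtain $P\in\Gamma$ and $u(P)=s_j$. □

## 3 Main results

We first bound the gain in rank at one parameter value and deduce monotonicity. We then construct the matching examples and bound the number of changes in general.

**Definition 3.1** An operator $\mathcal A$ is *rank monotone* if, for every $B$ and all $\nu<\nu'$, we have $\operatorname{rank}Y\le\operatorname{rank}X$ whenever $X\in\mathrm{Sol}(\nu)$ and $Y\in\mathrm{Sol}(\nu')$. The *number of rank changes* of $(\mathcal A,B)$ is the supremum of the integers $J$ for which there are $\nu_0<\dots<\nu_J$ with $r(\nu_{j-1})\ne r(\nu_j)$ for $1\le j\le J$.

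**Theorem 3.2** *Let $\mathcal A$ be injective, with $\varepsilon:=1-1/\kappa(\mathcal A)\le1/4$. If $X,Y\in\mathrm{Sol}(\nu)$ and $T(Y)\le T(X)$, then*
$$\operatorname{rank}Y-\operatorname{rank}X\le\frac{n\varepsilon}{\gamma}+K_0\,n\varepsilon^2,$$
*where $K_0$ depends only on $p$.*

*Proof* All implied constants in this proof depend only on $p$. We may assume that $\Delta:=\operatorname{rank}Y-\operatorname{rank}X\ge0$. By rescaling the objective and the variable, we may also assume that $\|\mathcal A\|=1$ and $\nu=\nu_*$. Put
$$\mathcal E=\mathcal I-\mathcal A^*\mathcal A,\quad D=Y-X,\quad Z=\mathcal A^*B+\mathcal EX,\quad Z'=\mathcal A^*B+\mathcal EY.$$
Then $0\preceq\mathcal E\preceq\varepsilon\mathcal I$ and $Z'-Z=\mathcal ED$. By Lemma 2.1(ii), $X$ and $Y$ are minimizers in (2.3) for $Z$ and $Z'$, respectively. Let $P$ and $Q$ be the orthogonal projections onto their ranges.

*Step 1: functions that do not jump at the threshold.* Let $F$ be $\ell$-Lipschitz on $[1,\infty)$ with $F(1)=0$, and set $F(0)=0$. Define $\widehat F(t)=F(h(t))$ for $t\ge t_*$ and $\widehat F(t)=0$ otherwise. By (2.2), $\widehat F$ is $2\ell$-Lipschitz. By Lemma 2.1(i), $F(X)=\widehat F(Z)$ and $F(Y)=\widehat F(Z')$, even if $t_*$ is an eigenvalue. Lemma 2.2 gives
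$$\|F(Y)-F(X)\|\le2\ell\varepsilon\|D\|.\tag{3.1}$$
Take $F(x)=x-1$ on $[1,\infty)$, and use $\|Q-P\|\le\sqrt n$ and $\varepsilon\le1/4$. This yields
$$\|D\|\le2\sqrt n,\qquad \|D-(Q-P)\|\le4\varepsilon\sqrt n.\tag{3.2}$$

*Step 2: equality of the objective values.* By (2.3),
$$f_\nu(X)=\|B\|^2-\operatorname{tr}\varphi(Z)+\langle X,\mathcal EX\rangle,$$
and similarly for $Y$. Since $f_\nu(X)=f_\nu(Y)$,
$$\operatorname{tr}\varphi(Z')-\operatorname{tr}\varphi(Z)=\langle X+Y,\mathcal ED\rangle.\tag{3.3}$$

Let $\psi=\widehat F$ for $F(x)=x^p-1$, so that $\operatorname{tr}\psi(Z)=T(X)-\operatorname{rank}X$. Define
$$\omega(0)=0,\qquad \omega(x)=\frac{(2-p)x^{p-1}}{2-px^{p-2}}\quad(x\ge1).$$
On $[1,\infty)$ this function is Lipschitz, takes values in $(0,1]$, and satisfies $\omega(1)=1$. By (2.2), the function $\chi=\psi-c\varphi$ is continuously differentiable, with $\chi'=\widehat F$ for $F(x)=2c(\omega(x)-x)$.

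Put $S=\omega(X)+\omega(Y)$. Lemma 2.2 and (3.2) give
$$\operatorname{tr}\chi(Z')-\operatorname{tr}\chi(Z)=c\langle S-X-Y,\mathcal ED\rangle+O(n\varepsilon^2).$$
Adding $c$ times (3.3), we obtain
$$T(Y)-T(X)-\Delta=c\langle S,\mathcal ED\rangle+O(n\varepsilon^2).$$
Since $0\preceq S\preceq P+Q$, we have $\|S\|\le\|P+Q\|\le2\sqrt n$. Using $T(Y)\le T(X)$, then (3.2), and then $\|\mathcal E-\frac\varepsilon2\mathcal I\|\le\frac\varepsilon2$, we find
$$\begin{aligned}\Delta&\le c\langle S,\mathcal E(P-Q)\rangle+O(n\varepsilon^2)\\&\le\frac{c\varepsilon}2\Big(\langle S,P-Q\rangle+\|P+Q\|\,\|P-Q\|\Big)+O(n\varepsilon^2).\end{aligned}\tag{3.4}$$

*Step 3: the two terms in (3.4).* Let $U=P-\omega(X)$ and $V=Q-\omega(Y)$. By (3.1) and (3.2), $\|V-U\|=O(\varepsilon\sqrt n)$. Since $UP=U$ and $VQ=V$,
$$\langle S,P-Q\rangle=-\Delta+\langle V-U,\,2I-P-Q\rangle\le O(n\varepsilon).$$

Finally, put $e=\langle P,Q\rangle$. The inequality $\langle I-P,I-Q\rangle\ge0$ gives $\operatorname{tr}(P+Q)\le n+e$. Hence
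$$\|P+Q\|^2\|P-Q\|^2=(\operatorname{tr}(P+Q))^2-4e^2\le(n+e)^2-4e^2\le\tfrac43n^2.$$
Substitution in (3.4) gives $\Delta\le cn\varepsilon/\sqrt3+O(n\varepsilon^2)$, and $c/\sqrt3=1/\gamma$. □

*Remark 3.1* The coefficient $1/\gamma$ is optimal. The two solutions $X_\pm$ in the proof of Lemma 2.5 have equal values of $T$. Their ranks differ by $\Delta=n\varepsilon_1/\gamma+O(n\varepsilon_1^2)$, where $n=3k+\Delta$.

**Theorem 3.3** *There is $K=K(p)$ such that, for $n\ge K$, every injective $\mathcal A$ with*
$$\kappa(\mathcal A)\le1+\frac\gamma n-\frac K{n^2}$$
*is rank monotone.*

*Proof* Take $K>\max\{4\gamma,K_0\gamma^3\}$. Then $\varepsilon\le\kappa(\mathcal A)-1\le1/4$. If monotonicity failed, Lemma 2.3 and Theorem 3.2 would give
$$1\le1-\frac K{\gamma n}+\frac{K_0\gamma^2}{n}<1.\qquad\square$$

We now combine Lemmas 2.5 and 2.6. A scalar block converts a small change of $\nu$ into a choice of $P\in\Gamma$. The sign of $v(P)$ then decides between the two solutions of Lemma 2.5.

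**Theorem 3.4** *There is $K=K(p)$ with the following property. Let $\Delta,q$ be positive integers with $\Delta+q\le n/K$, and put $J=2^{q^2-1}$. There are data $\mathcal A,B$ on $\mathbb S^n$ with*
$$\kappa(\mathcal A)\le1+\frac{\gamma\Delta}n+\frac{K\Delta(\Delta+q)}{n^2},\tag{3.5}$$
*an integer $r$, and parameters $\nu_0<\dots<\nu_J$, such that every matrix in $\mathrm{Sol}(\nu_j)$ has rank $r$ for even $j$ and rank $r+\Delta$ for odd $j$.*

*Proof* Let $k=\lfloor(n-\Delta-7q-1)/3\rfloor$. For large $K$ we have $k\ge n/4$ and $\Delta/k\le\delta_0$, so Lemma 2.5 applies. We use positive semidefinite matrices $\mathrm{Diag}(X_1,X_2,x,X_3)$ whose blocks have orders $3k+\Delta$, $7q$, $1$ and at most $2$.

In Steps 1–3, the integers $n,k,\Delta,q$ are fixed, and implied constants may depend on them.

*Step 1: the blocks.* With $\mathcal W,\Gamma,u,v$ from Lemma 2.6, define
$$\Lambda(X_2)=\|X_2\|^2-2t_*\operatorname{tr}X_2+\nu_*T(X_2)+n^{-2}\operatorname{dist}(X_2,\mathcal W)^2.$$
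The first three terms equal $\operatorname{tr}g(X_2)$, where $g(z)=z^2-2t_*z+\nu_*z^p$. On $[0,\infty)$, $g$ is nonnegative and vanishes only at $0$ and $1$. Hence $\Lambda\ge0$, and its zero set is $\Gamma$.

Moreover, $g''(1)=2-p>0$ and $g(z)\sim\nu_*z^p$ as $z\downarrow0$. Near $\Gamma$ we therefore have $|T(X_2)-2q|\le C_1\sqrt{\Lambda(X_2)}$ for some $C_1$. It follows that, near $\Gamma$ and for all real $w$,
$$\Lambda(X_2)+w\,(T(X_2)-2q)\ge-C_1^2w^2/4.\tag{3.6}$$

Next, put $t_0=t_*+1$. Taylor expansion gives
$$-\varphi_{\nu_*+w}(t_0+z)=a_0(w)+a_1z+a_2z^2+2a_3zw+O(|z|^3+z^2|w|+|z|w^2),\tag{3.7}$$
where $2a_3=(h^p)'(t_0)>0$.

For $\rho>0$, and with $e_\pm$ from (2.5), define
$$L_j=a_3(u-s_j)^2-\rho\max\{e_+v,\ e_-v\}.$$
As $\rho\downarrow0$, every cluster point of minimizers of $L_j$ on $\Gamma$ satisfies $u=s_j$. By Lemma 2.6 and compactness, we can fix $\rho>0$ so that, for every $j$,
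$$(-1)^jv>0\quad\text{at all minimizers of }L_j\text{ on }\Gamma.\tag{3.8}$$

*Step 2: the objective.* Write $u=u(X_2)$, $v=v(X_2)$ and $\nu=\nu_*+w$. For small $\sigma>0$ consider
$$\begin{aligned}\mathcal F_{\sigma,w}={}&\Psi_{\beta_0-\rho\sigma^5v,\ \nu}(X_1)+\Lambda(X_2)+wT(X_2)+\|X_3\|^2+\nu T(X_3)\\&+x^2-2(t_0+\sigma^2u)x+\nu x^p-a_1\sigma^2u-a_2\sigma^4u^2+a_3\sigma^5u^2.\end{aligned}$$
This has the form $\Theta_\sigma+\nu T$, where $\Theta_\sigma$ is a quadratic polynomial independent of $\nu$. The quadratic form of $\Theta_0$ has eigenvalues in $[1-\varepsilon_1,1+n^{-2}]$. For all small $\sigma$, Lemma 2.4 thus gives an instance of (1.1) with the same global solutions as $\mathcal F_{\sigma,w}$, and with
$$\|\mathcal A\|^2\le2,\qquad \kappa(\mathcal A)\le\frac{1+2n^{-2}}{1-\varepsilon_1}.\tag{3.9}$$
Set $\nu_j=\nu_*-\sigma^3s_j$. These numbers increase with $j$.

*Step 3: the ranks.* Fix $j$, take $w=-\sigma^3s_j$, and let $\sigma\downarrow0$. The global solutions stay bounded, because $\Theta_\sigma$ is uniformly strongly convex and has bounded coefficients. Their cluster points minimize the block separable function $\mathcal F_{0,0}$. In particular, all cluster points of their blocks $X_2$ lie in $\Gamma$.

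Minimize $\mathcal F_{\sigma,w}$ over $X_1$, $x$ and $X_3$. By (2.5) and (3.7), the result is
$$c_{\sigma,j}+\Lambda(X_2)+w\,(T(X_2)-2q)+\sigma^5L_j(X_2)+O(\sigma^6),\tag{3.10}$$
uniformly for bounded $X_2$, where $c_{\sigma,j}$ does not depend on $X_2$. Compare (3.10) at an optimal $X_2$ with its value at a minimizer of $L_j$ on $\Gamma$. By (3.6) and $w^2\le\sigma^6$,
$$L_j(X_2)\le\min_\Gamma L_j+O(\sigma).$$
So every cluster point of the optimal blocks $X_2$ minimizes $L_j$ on $\Gamma$. By (3.8), there is $c_0>0$ such that $(-1)^jv(X_2)\ge c_0$ at every global solution, once $\sigma$ is small.

At such a solution, (2.5) gives
$$m_+-m_-=-(e_+-e_-)\rho\sigma^5v(X_2)+O(\sigma^6).$$
Thus $X_1$ has rank $2k$ for even $j$, and rank $2k+\Delta$ for odd $j$.

The block $X_2$ has $2q$ eigenvalues near $1$, and its other eigenvalues are near $0$. The latter are exactly zero, by Lemma 2.1(ii) and the norm bound in (3.9). Also $x>0$, because $t_0>t_*$, and $X_3=0$. One sufficiently small $\sigma$ serves all $j$. The assertion about ranks therefore holds with $r=2k+2q+1$.

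*Step 4: the condition number.* We have $3k=n-O(\Delta+q)$. By Lemma 2.5(i),
$$\varepsilon_1=\frac{\gamma\Delta}{n}+O\Big(\frac{\Delta(\Delta+q)}{n^2}\Big),$$
with a constant depending only on $p$. Now (3.9) gives (3.5). □

For the upper bound we use the following case of Khovanskii's theorem ([8]; see [5, Section 3]). Consider any finite system of polynomial equations of degree at most $4$ in the coordinates of $\mathbb R^d$ and in $\ell$ exponentials of real linear forms. Its solution set in $\mathbb R^d$ has at most
$$2^{\ell(\ell-1)/2}\,C_2^{\,d}\,(C_2d)^\ell\tag{3.11}$$
connected components, where $C_2$ is an absolute constant.

**Theorem 3.5** *There is an absolute constant $C_3$ such that, for every $p\in(0,1)$ and all data $\mathcal A,B$ on $\mathbb S^n$, the number of rank changes is at most $2^{C_3n^2}$.*

*Proof* Let $M_r(\nu)$ be the minimum of $f_\nu$ over positive semidefinite matrices of rank at most $r$. This function is concave, hence continuous, on $(0,\infty)$. We have $r(\nu)\le r$ if and only if $M_r(\nu)=M_n(\nu)$.

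Let $\nu_0<\dots<\nu_J$ be as in Definition 3.1. For each $j$, some difference $M_r-M_n$ vanishes at one end of $[\nu_{j-1},\nu_j]$ and is positive at the other. Hence, for all sufficiently small $e>0$, each of the $J$ open intervals contains a point $\nu$ with
$$M_r(\nu)-M_n(\nu)=e\quad\text{for some }r.\tag{3.12}$$

For $U\in\mathbb R^{n\times a}$ with nonzero columns $u_i$, put
$$F_a(U,\nu)=\|\mathcal A(UU^T)-B\|^2+\nu\sum_{i=1}^a\|u_i\|^{2p},$$
and let $F_0=\|B\|^2$. Concavity gives $\sum_i((U^TU)_{ii})^p\ge\operatorname{tr}(U^TU)^p$. So $F_a(U,\nu)\ge f_\nu(UU^T)$, with equality when the columns are orthogonal. A matrix of rank $a$ attaining $M_r(\nu)$ therefore yields a critical point of $F_a(\cdot,\nu)$.

For $0\le a,b\le n$, write
$$G=F_a(U,\nu)-F_b(U',\nu)=G_0(U,U')+\nu G_1(U,U'),$$
and set
$$\mathcal Z_{ab}=\{(U,U',\nu):\ \nu\in\mathbb R,\ G=e,\ \nabla_{U,U'}G=0\}.$$
Every $\nu$ satisfying (3.12) occurs in some $\mathcal Z_{ab}$.

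By Sard's theorem we may choose $e$ to be a regular value of all these functions $G$. Then $G_1\ne0$ on $\mathcal Z_{ab}$. At each point of this set, $\nu$ is a critical value of the smooth function $(e-G_0)/G_1$ on $\{G_1\neq0\}$. By Sard's theorem again, these values form a null set. Thus $\nu$ is constant on each connected component, and $J$ is at most the total number of components of the sets $\mathcal Z_{ab}$.

For each column $u_i$ of $U$ and $U'$, add a variable $\tau_i$ and the equation $\|u_i\|^2=\exp(\tau_i)$. This makes $\mathcal Z_{ab}$ homeomorphic to the solution set of a system of degree at most $4$ in $d\le2n^2+2n+1$ coordinates and in the at most $4n$ functions $\exp(\tau_i)$ and $\exp((p-1)\tau_i)$. By (3.11), each of the $(n+1)^2$ sets has $2^{O(n^2)}$ components. □

We can now state the transition. Let $\kappa_p(n)$ be the supremum of the numbers $\kappa$ such that every operator on $\mathbb S^n$ with $\kappa(\mathcal A)\le\kappa$ is rank monotone. Let $N_p(n,\kappa)$ be the largest number of rank changes among data on $\mathbb S^n$ with $\kappa(\mathcal A)\le\kappa$.

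**Theorem 3.6** *Fix $0<p<1$. As $n\to\infty$,*
$$\kappa_p(n)=1+\frac{\sqrt3\,(2-p)}{p\,n}+O(n^{-2}).\tag{3.13}$$
*For fixed $a\ge0$ with $a\neq\gamma$ and all sufficiently large $n$,*
$$N_p\Big(n,1+\frac an\Big)=\begin{cases}n,&a<\gamma,\\ 2^{\Theta(n^2)},&a>\gamma.\end{cases}$$
*The constant in the lower bound for $a>\gamma$ depends on $a$ and $p$.*

*Proof* Formula (3.13) follows from Theorem 3.3 and from Theorem 3.4 with $\Delta=q=1$.

If $a<\gamma$, monotonicity allows at most $n$ changes. By [3, Remark 3.1], the identity operator attains $n$ when $B$ has distinct positive eigenvalues.

If $a>\gamma$, apply Theorem 3.4 with $\Delta=1$ and $q=\lfloor\alpha n\rfloor$, where $\alpha=\min\{1,a-\gamma\}/(2K)$. For large $n$ this gives $2^{q^2-1}$ changes with $\kappa(\mathcal A)\le1+a/n$. Theorem 3.5 gives the matching upper bound. □

**Corollary 3.7** *For problem (1.2), the corresponding threshold on the condition number of $A^TA$ for monotonicity of the support size is also $1+\gamma/n+O(n^{-2})$.*

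*Proof* Lemma 2.4 with blocks of order one turns (1.2) into an instance of (1.1) with the same solutions and an arbitrarily close condition number. So Theorem 3.3 gives the lower bound on the threshold.

For the upper bound, use the proof of Lemma 2.5 with $\Delta=1$ and $k=\lfloor(n-1)/3\rfloor$. Increase $\eta$ by an arbitrarily small amount, adjusting $\beta$ to keep $G_+=G_-$. By (2.8) and $\partial_\beta H=O(\eta)$, we then have $T(X_-)<T(X_+)$. Hence the minimizer has rank $2k$ for $\nu$ just below $\nu_*$, and rank $2k+1$ for $\nu$ just above it. These minimizers are diagonal. Restrict (2.4) to diagonal matrices, and add at most two coordinates, each with objective $x^2+\nu x^p$. The condition number is $1/(1-\varepsilon_1)=1+\gamma/n+O(n^{-2})$. □

*Remark 3.2* For half thresholding, $p=1/2$, the threshold is $1+3\sqrt3/n+O(n^{-2})$. The constant $\gamma$ tends to infinity as $p\downarrow0$. This agrees with the rank penalty, for which adding two optimality inequalities proves monotonicity for every operator.

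*Remark 3.3* For any fixed $\kappa>1$ and large $n$, both $\Delta$ and $q$ in Theorem 3.4 can be taken proportional to $n$ while keeping $\kappa(\mathcal A)\le\kappa$. The rank then alternates $2^{\Omega(n^2)}$ times between two values that differ by $\Omega(n)$.

## 4 Concluding remarks

The monotone relation between $\nu$ and the rank, which follows from the thresholding formula of [3] for the identity operator, persists up to condition number $1+\gamma/n+O(n^{-2})$. For any fixed coefficient larger than $\gamma$, the logarithm of the worst-case number of rank changes already has the same order, $n^2$, as for unrestricted operators.

These are worst-case statements. In our examples the alternations occur in a very short interval of parameters, and we make no claim about random data. The exact coefficient of $n^{-2}$ in (3.13), if it exists, remains to be determined.
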